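# Tight Bounds on the Policy Gibbs Error Lost by Batch Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy Gibbs error of Cuong, Lee, Ye, Chai and Chieu is an objective for Bayesian active learning. They approximate it in the non-adaptive, batch and adaptive settings, each time against the best policy of the same setting. We ask how far apart these optima are when the learner has $k$ labels and only $r$ batches, and we determine the worst-case loss for every fixed $r$. With equal batches, the loss converges to exactly $1/(8r-2)$ as $k$ grows. With unequal batch sizes fixed in advance, it is $\Theta(k^{-1+1/(\lfloor r/2\rfloor+1)})$. With sizes that may depend on the observed labels, it is $\Theta(k^{-1/2})$ for $r=2$ and $\Theta(k^{-1+1/(r-1)})$ for $r\ge3$. Thus two batches recover a $1-o(1)$ fraction of the sequential optimum, a third does not improve the rate, and choosing sizes adaptively saves about half of the batches. The upper bounds hold for every prior and pool, and they are obtained by converting an arbitrary sequential policy into a batch policy with the same budget.

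## 1 Introduction

An active learner that waits for each label can choose its queries better than one that requests labels in batches. In the standard example of thresholds on a line, $k$ sequential queries distinguish $2^k$ hypotheses, while one batch distinguishes $k+1$. Batches are nevertheless much more convenient, so it is useful to know what they cost.

Cuong et al. [1] measure a policy by its *policy Gibbs error*. They show that their greedy criterion, maxGEC, approximates the best non-adaptive policy, the best batch policy and the best adaptive policy in the respective settings. They do not compare these three benchmarks. General results on adaptive submodularity [2] give a partial comparison: $O(\log n\log k)$ batches attain a $1-1/e-\varepsilon$ fraction of the sequential optimum on a pool of size $n$ [3]. For general adaptive submodular objectives, $o(\log n)$ batches cannot attain any constant fraction [3].

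In this paper, we show that the policy Gibbs error can be almost fully recovered with two batches, and we find the order of the remaining loss for each fixed number of batches. The answer depends on how the batch sizes are chosen (Table 1). Equal batches, as used in [1], leave a constant loss, whose limit we compute exactly. Under a *schedule* of unequal sizes fixed in advance, the loss vanishes, and its exponent improves only at even $r$. With *flexible* sizes that depend on the labels, every additional batch except the third improves the exponent.

Table 1: Worst-case loss of policy Gibbs error as $k\to\infty$. Fractions are exact limits. Powers of $k$ are tight up to constant factors.

| Batches $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Equal | $1/6$ | $1/14$ | $1/22$ | $1/30$ | $1/38$ | $1/46$ |
| Scheduled | $1/6$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-2/3}$ | $k^{-2/3}$ | $k^{-3/4}$ |
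| Flexible | $1/6$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-2/3}$ | $k^{-3/4}$ | $k^{-4/5}$ |

For the upper bounds, we reduce a sequential policy to a small tree that we call its skeleton. We then evaluate the skeleton in few batches while wasting few queries on its likely outcomes. The matching lower bounds use binary labels and hold for computationally unbounded learners.

## 2 Preliminaries

Let $\mathcal Y$ be a fixed finite set of at least two labels, and let $X$ be a finite pool with $|X|\ge k$. A prior on probabilistic hypotheses induces a distribution $p_0$ on labelings $y\in\mathcal Y^X$. Only this distribution matters here, and we make no assumption about it. Throughout, $Y$ and $Y'$ are independent draws from $p_0$.

Let $\Pi_k$ be the class of deterministic policies that query $k$ distinct examples. We identify a policy with its tree, in which nodes carry examples and edges carry labels. The *mass* of a node is the probability that the run on $Y$ reaches it. The policy Gibbs error [1] is one minus the sum of the squared masses of the leaves. We say that $\pi$ *separates* two labelings if they reach different leaves. Then

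$$V(\pi)=\mathbb P[\pi\text{ separates }Y\text{ and }Y'].\tag{1}$$

A policy fails to separate $y$ and $y'$ exactly when they agree on all examples that it queries on $y$. Extra queries never decrease $V$, so requiring exactly $k$ queries loses nothing. For a randomized policy, we average (1) over its random choices. Some fixed outcome of those choices is at least as good, so randomization changes none of the optima below.

A *flexible* $r$-batch policy makes its $k$ queries in $r$ batches, some possibly empty. The contents and size of each batch may depend on the labels of earlier batches. The policy is *scheduled* if its sizes $\mathbf s=(s_1,\dots,s_r)$ do not depend on the labels. The *batching gap* of a class $\Pi\subseteq\Pi_k$ is

$$\Gamma(\Pi)=\sup_{X,\,p_0}\Big(\max_{\pi\in\Pi_k}V(\pi)-\max_{\sigma\in\Pi}V(\sigma)\Big).$$

We write $\Gamma(\mathbf s)$ for the gap of the policies with a given schedule $\mathbf s$. We write $\Gamma^{\rm sch}(k,r)$ and $\Gamma^{\rm flex}(k,r)$ for the gaps of all scheduled and all flexible $r$-batch policies. In $\Gamma^{\rm sch}$, the schedule may be tailored to the prior.

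## 3 The Batching Gap of the Policy Gibbs Error

The following intuition underlies our results. A set of labelings of probability $a$ contains pairs of total probability $a^2$. If $k$ queries separate these pairs, dropping a random one costs at most $a^2/k$, which is $a/k$ per unit of probability. A learner aiming at a total loss of order $t/k$ can therefore waste about $t/a$ queries on such a set. Likely outcomes must be handled with few wasted queries, while unlikely ones tolerate many.

### 3.1 The Non-adaptive and Equal-Batch Settings

When the first batch takes a constant fraction of the budget, that fraction alone determines the limiting gap.

**Theorem 1.** *Let $k\ge2$, and let $\mathbf s$ be any schedule with total $k$ and first batch size $s_1=\theta k\ge\sqrt k$. Then*

$$\frac{\theta}{8-2\theta}-\frac2k\;\le\;\Gamma(\mathbf s)\;\le\;\frac{\theta}{8-2\theta}+\frac{4(|\mathcal Y|+1)}{\sqrt k}.$$

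*In particular, the gap of $r$ equal batches tends to $1/(8r-2)$, and the gap of non-adaptive policies tends to $1/6$.*

For example, a learner that spends half its budget on the first batch loses $1/14$ in the limit. This holds whether the other half is spent in one batch or one query at a time.

The proof is in Section B of the supplementary material. In the worst case, there are two equally likely situations that call for disjoint queries, and the first batch must be divided between them. The main work is to show that no other prior is asymptotically worse.

### 3.2 The Scheduled Setting

Theorem 1 suggests starting with a small batch. The next theorem gives the best rate that any schedule can achieve.

**Theorem 2.** *Let $r\ge2$, $J=\lfloor r/2\rfloor$ and $t=k^{1/(J+1)}$. If $t\ge128$, then*

$$\frac{1}{600(J+1)^2}\cdot\frac tk\;\le\;\Gamma^{\rm sch}(k,r)\;\le\;\frac{9t}{k}.$$

A single schedule attains the upper bound for all priors. Up to rounding, its sizes are $t,t^2,t^2,t^3,t^3,\dots,t^J,t^J$, followed by the rest of the budget.

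The sizes repeat because a rare situation takes two batches to handle. One batch detects it, and another finds out which queries it calls for. A schedule cannot react to the detection, so the second batch must be small enough to be wasted.

### 3.3 The Flexible Setting

A flexible policy can enlarge its batch every time, and hold back only when it has detected a rare situation.

**Theorem 3.** *Let $r\ge2$, $J=\max\{1,r-2\}$ and $t=k^{1/(J+1)}$. If $t\ge128$, then*

$$\frac{1}{600(J+1)^2}\cdot\frac tk\;\le\;\Gamma^{\rm flex}(k,r)\;\le\;\frac{9t}{k}.$$

Theorems 2 and 3 are proved in Section D. For fixed $J\ge2$, they show that a gap of $O(k^{-J/(J+1)})$ requires exactly $2J$ scheduled batches, and exactly $J+2$ flexible batches. The explicit constants also cover growing $r$. For any fixed $A>0$, the number of batches needed for a gap of at most $(\ln k)^A/k$ is $\Theta(\log k/\log\log k)$ in both settings.

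These results do not carry over to the policy entropy, for which the policy Gibbs error was proposed as a surrogate [1]. Under the uniform prior on $2^k$ thresholds, binary search has policy entropy $k\ln2$. An $r$-batch policy has at most $(k+1)^r$ leaves of positive mass, so its policy entropy is at most $r\ln(k+1)$.

## 4 Computing the Batch Policies

We now describe how to convert a given policy $\pi\in\Pi_k$ into a batch policy.

### 4.1 The Skeleton of a Policy

Fix a real number $N>1$. At each internal node of $\pi$, choose a child of largest mass as the *main* child. Any other child of mass at most $1/N$ is *minor*. A *fork* is a node with at least two children that are not minor.

The *rounded path* $P(y)$ of a labeling $y$ starts at the root and follows the labels of $y$, except that it takes the main child whenever the label leads to a minor child. It depends only on the labels at the forks along it.

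The *skeleton* $T$ is the decision tree that computes $P(y)$. To obtain it, delete the subtrees of minor children, redirect their labels to the main children, and contract all nodes that have one remaining child. The internal nodes of $T$ are the forks. We identify each leaf of $T$ with the corresponding full path $P$ of $\pi$, which carries $k$ distinct examples.

The *weight* of a leaf is $a(P)=\mathbb P[P(Y)=P]$. The weight $a(u)$ of a node $u$ of $T$ is the total weight of the leaves below it.

### 4.2 Evaluating the Skeleton in Batches

Choose scales $N_1\le\dots\le N_R$. Let $B_j$ be the set of nodes of $T$ with at least two children of weight greater than $1/N_j$. Fix a child of largest weight at every internal node of $T$. The *$j$-th guess* $\gamma_j(y)$ is the root-to-leaf path of $T$ that follows $y$ at the nodes of $B_j$ and takes the fixed child elsewhere. Two nodes are *comparable* if they are equal or one is an ancestor of the other.

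---
**Algorithm 1** Batch simulation of a sequential policy

---
**Input:** Skeleton $T$, scales $N_1,\dots,N_R$, budget $k$.

1. Let $u_0$ be the root of $T$.
2. For $j=1,\dots,R$:
   - Query, in one batch, the unqueried examples at all nodes of $B_j$ comparable with $u_{j-1}$.
   - Follow $\gamma_j(y)$ from the root. Let $u_j$ be its first node that is in $B_j$ and not comparable with $u_{j-1}$. If there is none, let $u_j$ be its leaf.
3. Spend the remaining budget on a uniformly random subset of the unqueried examples of the path $u_R$.

---

Finding $u_j$ uses only labels that have been observed. Given $J\ge1$, we set $t=k^{1/(J+1)}$ and $N=t^J$, and we use two versions of the algorithm.

- **Flexible version.** Take $R=J+1$ and $N_j=t^j$.
- **Scheduled version.** Take $R=2J-1$ and $N_j=t^{1+\lfloor j/2\rfloor}$. Pad each batch $j\le R$ to size $\lfloor N_j\rfloor$. If $u_{j-1}$ is a leaf, pad with unqueried examples from that path. Otherwise pad arbitrarily.

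**Theorem 4.** *Let $J\ge1$ and $t=k^{1/(J+1)}\ge5$. For any prior and any $\pi\in\Pi_k$, the two versions define a flexible $(J+2)$-batch policy and a scheduled $2J$-batch policy, each with budget $k$. If $\sigma$ is either one, then for every labeling $y$,*

$$\mathbb P[\pi\text{ separates }y\text{ and }Y',\text{ but }\sigma\text{ does not}]\le 9t/k.\tag{2}$$

*Moreover, $V(\sigma)\ge V(\pi)-9t/k$ and $V(\sigma)\ge(1-18t/k)V(\pi)$.*

The proof is in Section C. Since $V\le1$, the last inequality shows that Theorems 2 and 3 also give the order of the worst-case relative loss.

The conversion does not expand the whole tree of $\pi$. By Lemma 1 below, the rounded paths contain fewer than $Nk\le k^2$ queries in total. With binary labels, each mass and weight is the prior probability of a partial labeling. Hence $O(k^2)$ calls to $\pi$ and evaluations of such probabilities suffice. For instance, adaptive maxGEC attains at least $1-1/e$ of the sequential optimum [1, Theorem 4], so its two-batch conversion attains at least $(1-18/\sqrt k)(1-1/e)$ of it.

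## 5 Related Work

The objective and the equal-batch model are from [1], where batch maxGEC is shown to attain $1-e^{-(e-1)/e}$ of the best batch policy. That analysis builds on adaptive submodularity [2] and its batch version [4]. The closest general comparison with sequential policies is the result of Esfandiari et al. [3] described in the introduction. For the policy Gibbs error, Theorem 4 reduces their polylogarithmic number of batches to two. It also applies to the optimal policy itself, so the ratio tends to one.

Ghuge et al. [5] study limited adaptivity for covering problems, including hypothesis identification. They minimize the number of queries, and their $r$-round factor is about $S^{1/r}$ for a prior supported on $S$ scenarios. We fix the number of queries, and our bounds do not depend on the support. Constant adaptivity gaps for stochastic submodular maximization [6] assume independent outcomes, which we do not.

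Round hierarchies with growing batch sizes are familiar from batched bandits [7, 8]. There, adaptively chosen sizes improve the minimax regret by at most polylogarithmic factors [8]. Here they change the exponent for every fixed $r\ge5$. Zhang et al. [9] study the additive loss from batching under a hard budget in top-$k$ selection. They obtain rates for all fixed $r$ under independence, and for $r\le2$ under a restricted form of dependence. Their one-batch lower bound under dependence uses two equally likely regimes, as ours does.

Several of our tools are standard. Counting separated pairs of hypotheses underlies the EC$^2$ criterion [10]. Following heaviest children is the heavy-path idea [11], used for decision trees in [12]. Azimi et al. [13] choose batches to imitate a sequential policy. To our knowledge, the evaluation procedure with its bound on wasted queries, the multiscale lower bound, and the resulting rates and constants are new.

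## 6 Conclusion

We compared the optimal policy Gibbs errors of batch and sequential learners with the same budget. The gap has an explicit positive limit for equal batches. It vanishes for suitably unequal batches, at rates that we determined for every fixed number of scheduled or flexible batches. When the number of batches grows with $k$, the bounds of Theorems 2 and 3 still differ by a factor of order $r^2$.

# Supplementary Material

## A Properties of the Skeleton

**Lemma 1.** *The skeleton has the following properties.*

*(a) Every leaf has weight greater than $1/N$. Hence there are fewer than $N$ leaves and fewer than $N$ forks.*

*(b) The run of $\pi$ on $y$ either equals $P(y)$ or leaves it by entering a minor child.*

*(c) A policy that, on $y$, queries all forks of $P(y)$ separates $y$ from every $y'$ with $P(y')\ne P(y)$.*

*Proof.* If there is no fork, the only leaf has weight $1$. Otherwise, consider a leaf $P$, and let $v$ be the child on $P$ of its last fork. Every non-minor child of a fork has mass greater than $1/N$, so $v$ does. A labeling whose run reaches $v$ has a rounded path through $v$. That path is $P$, because no fork follows. This proves (a).

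Part (b) holds because the run and the rounded path follow the same rule until a label leads to a minor child. For (c), a labeling that agrees with $y$ at all forks of $P(y)$ has the same rounded path. $\square$

## B Proof of Theorem 1

For $z,g\in[0,1]$, define $\psi_z(g)=2z(1-z)g+z^2g^2$. As a function of $g$, it is convex, nondecreasing and $2$-Lipschitz. Writing it as $2gz-g(2-g)z^2$ gives

$$\max_z\psi_z(g)=\frac{g}{2-g},\qquad\text{attained at }z=\frac1{2-g}.\tag{3}$$

### B.1 Dividing the First Batch

**Lemma 2.** *For any finite probability vector $(a_i)$ and any $\beta\ge1$, there is a probability vector $(\tau_i)$ such that*

$$\sum_i a_i^2\,\frac{1-\tau_i}{\beta+\tau_i}\le\frac1{2+4\beta}.$$

*Proof.* Put $\tau_i=\max\{0,a_i/\lambda-\beta\}$, where $\lambda>0$ is chosen by continuity so that $\sum_i\tau_i=1$. Let $n$ be the number of indices with $\tau_i>0$, and let $s$ be the sum of their $a_i$. Then $\lambda=s/(1+n\beta)$.

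If $\tau_i>0$, the $i$-th term equals $(1+\beta)\lambda a_i-a_i^2$. If $\tau_i=0$, it equals $a_i^2/\beta\le\lambda a_i$. By the Cauchy–Schwarz inequality, the sum is at most

$$(1+\beta)\lambda s-\frac{s^2}n+\lambda(1-s)=\frac{s-s^2/n}{1+n\beta}.$$

For $n=1$, this is at most $1/(4+4\beta)$. For $n\ge2$, it is at most $(1-1/n)/(1+n\beta)$. The latter is at most $1/(2+4\beta)$ if and only if $n-2\le\beta(n-2)^2$, which holds because $n$ is an integer and $\beta\ge1$. $\square$

### B.2 The Upper Bound

Fix $\pi\in\Pi_k$ and take its skeleton with $N=\sqrt k$. Apply Lemma 2 to the weights $a(P)$ with $\beta=(2-\theta)/\theta$, obtaining $(\tau_P)$. Order the $k$ examples of each leaf $P$ uniformly at random.

The first batch of $\sigma$ contains all forks and the first $\lfloor\tau_P(s_1-\sqrt k)\rfloor$ examples of each $P$. It reveals $P(y)$. The remaining $k-s_1$ queries take the unqueried examples of $P(y)$ in their random order, so they can follow any schedule. Unused places in any batch are filled arbitrarily.

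When $P(y)=P$, the policy queries at least the first $n_P=k-s_1+\lfloor\tau_P(s_1-\sqrt k)\rfloor$ examples of $P$. Put $g_P=1-n_P/k$. Then

$$g_P\le\theta(1-\tau_P)+2/\sqrt k.\tag{4}$$

A given example of $P$ is omitted with probability at most $g_P$. Two given examples are both omitted with probability at most $g_P^2$.

We now bound the probability that $\pi$ separates a pair and $\sigma$ does not. By Lemma 1(c), we need only consider pairs $y,y'$ with a common rounded path $P$. Let $D(y)$ be the set of nodes of $P$ at which $y$ differs from the label along $P$, ordered from the root.

Call the pair *exceptional* if $D(y)$ and $D(y')$ are nonempty and the first node of one is among the first two nodes of the other. By Lemma 1(b), the labelings with rounded path $P$ whose set $D$ starts at a given node all enter minor children of that node. Their probability is thus at most $|\mathcal Y|/\sqrt k$. Conditioning on either member of the pair shows that exceptional pairs have total probability at most $4|\mathcal Y|/\sqrt k$.

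For the other pairs there are three cases.

- If both sets are empty, $\pi$ does not separate the pair.
- If exactly one is empty, the labelings differ on at least one example of $P$.
- If neither is empty, they differ on at least two examples of $P$. To see this, let $v$ and $v'$ be the first nodes of $D(y)$ and $D(y')$, say with $v$ above $v'$. The labelings differ at $v$. If $v'\notin D(y)$, they also differ at $v'$. Otherwise, since the pair is not exceptional, the second node of $D(y)$ lies strictly between $v$ and $v'$, and they differ there.

Let $z_P=\mathbb P[D(Y)\ne\emptyset\mid P(Y)=P]$. The three cases give

$$V(\pi)-V(\sigma)\le\sum_Pa(P)^2\,\psi_{z_P}(g_P)+\frac{4|\mathcal Y|}{\sqrt k}.$$

The function $g/(2-g)$ is increasing and $2$-Lipschitz on $[0,1]$. Thus (3) and (4) imply

$$\psi_{z_P}(g_P)\le\frac{1-\tau_P}{\beta+\tau_P}+\frac4{\sqrt k}.$$

The upper bound follows from Lemma 2, since $1/(2+4\beta)=\theta/(8-2\theta)$.

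### B.3 The Lower Bound

The pool consists of an example $x_0$ and two further disjoint sets $C_0,C_1$ of $k-1$ examples each. The label of $x_0$ is a fair bit $h$. With probability $z=1/(2-\theta/2)$, one uniformly random example of $C_h$ has label $1$. All remaining labels are $0$. Querying $x_0$ and then $C_h$ identifies the labeling. So the loss of any policy is the probability that $Y\ne Y'$ and it does not separate them.

Let $\sigma$ be a deterministic policy with schedule $\mathbf s$. Let $y_h$ be the labeling with $y_h(x_0)=h$ and all other labels $0$, and let $g_h$ be the fraction of $C_h$ left unqueried on $y_h$. The two runs share their first batch, so

$$(k-1)(2-g_0-g_1)\le s_1+2(k-s_1).$$

Hence $(g_0+g_1)/2\ge\theta/2-1/k$.

The labeling $y_h$ reaches the same leaf as every labeling obtained from it by flipping one unqueried example of $C_h$. Counting pairs of distinct labelings in these two groups, the loss is at least

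$$\sum_{h=0}^1\frac14\Big(\psi_z(g_h)-\frac{z^2g_h}{k-1}\Big)\ge\frac12\psi_z\Big(\frac{g_0+g_1}2\Big)-\frac1k\ge\frac12\psi_z\Big(\frac\theta2\Big)-\frac2k.$$

By (3), the right side equals $\theta/(8-2\theta)-2/k$. $\square$

## C Proof of Theorem 4

Fix a labeling $y$. Write $P=P(y)$, $a=a(P)$ and $\gamma_j=\gamma_j(y)$, and let $\gamma$ be the path of $y$ in $T$. Call a query *wasted* if its example is not on $P$. We show that the first $R$ batches find $P$ with few wasted queries, and then analyze the last batch.

### C.1 Finding the Rounded Path

For every node $u$ of $T$,

$$|B_j\cap\text{subtree}(u)|\le a(u)N_j.\tag{5}$$

Indeed, the nodes of this subtree with weight greater than $1/N_j$, if any, form a tree with at most $a(u)N_j$ leaves. The nodes counted in (5) are its branching nodes. In particular, $|B_j|\le N_j$.

In both versions, $N_j\ge N$ for $j\ge\max\{1,R-1\}$. For such $j$, Lemma 1(a) shows that $B_j$ contains all forks, so $\gamma_j=\gamma$.

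**Lemma 3.** *For $1\le j\le R$, the following hold.*

*(a) If $\gamma_j\ne\gamma$, then $a\le1/N_j$.*

*(b) If $u_j$ is not a leaf, then $j\ge2$, $\gamma_{j-1}\ne\gamma$ and $a(u_j)\le1/N_{j-1}$.*

*(c) $u_R=P$, and all forks of $P$ are queried in the first $R$ batches.*

*Proof.* Let $i<i'$. Since $B_i\subseteq B_{i'}$, the paths $\gamma_i$ and $\gamma_{i'}$ can part only at a node of $B_{i'}\setminus B_i$. There $\gamma_i$ takes the fixed heaviest child. So $\gamma_{i'}$ takes another child, whose weight is at most $1/N_i$. Taking $i=j$ and $i'=R$ proves (a).

Every node is comparable with the root, so $u_1$ is a leaf. Suppose $j\ge2$ and $u_j$ is not a leaf. The node $u_{j-1}$ lies on $\gamma_{j-1}$, so it is comparable with every node of that path. Thus $u_j$ lies on $\gamma_j$ but not on $\gamma_{j-1}$, and the first paragraph gives $a(u_j)\le1/N_{j-1}$.

If $\gamma_{j-1}$ were equal to $\gamma$, then at every internal node of $\gamma$ outside $B_{j-1}$, the label of $y$ would lead to the fixed child. This would give $\gamma_j=\gamma=\gamma_{j-1}$, a contradiction. This proves (b).

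Either $R=1$ or $\gamma_{R-1}=\gamma$, so (b) shows that $u_R$ is a leaf. It is the leaf of $\gamma_R=\gamma$. By the definition of $u_R$, all forks on $\gamma$ are comparable with $u_{R-1}$, and hence have been queried. $\square$

### C.2 Counting Wasted Queries

**Lemma 4.** *In both versions, the first $R$ batches contain at most $k/2$ queries, of which at most $4t/a$ are wasted.*

*Proof.* Since $t\ge2$, distinct powers of $t$ that are each at most $t/a$ sum to at most $2t/a$.

*Flexible version.* Only forks are queried, and there are fewer than $N=k/t$ of them. The first batch has size at most $t\le t/a$. We split each batch $j\ge2$ into two parts.

The first part consists of proper ancestors of $u_{j-1}$. There are at most $t^j$ of these, and they lie on $\gamma_{j-1}$. They can be wasted only if $\gamma_{j-1}\ne\gamma$, in which case $t^j\le t/a$ by Lemma 3(a). Together with the first batch, these parts waste at most $2t/a$ queries.

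The second part lies in the subtree of $u_{j-1}$, and it is empty if $u_{j-1}$ is a leaf. Otherwise, Lemma 3 gives $j\ge3$ and shows that both $a$ and $a(u_{j-1})$ are at most $t^{-(j-2)}$. By (5), this part has size at most $t^2\le t^{j-1}\le t/a$. Summing the bounds $t^{j-1}$, these parts also waste at most $2t/a$ queries.

*Scheduled version.* Each of $t,\dots,t^J$ occurs at most twice among the $N_j$, so $\sum_jN_j\le2k/(t-1)\le k/2$. Padding is possible because $|B_j|\le\lfloor N_j\rfloor$ and each path has $k$ distinct examples.

If $u_{j-1}=P$, batch $j$ wastes nothing. Otherwise we claim that $N_j\le t/a$. This is clear for $j=1$. For $j\ge2$, there are two cases.

- If $u_{j-1}$ is a leaf other than $P$, then $a\le1/N_{j-1}$ by Lemma 3(a), and $N_j\le tN_{j-1}$.
- If $u_{j-1}$ is not a leaf, then $j\ge3$ and $a\le1/N_{j-2}$ by Lemma 3(a,b), and $N_j=tN_{j-2}$.

This proves the claim. Each power of $t$ occurs at most twice, so at most $4t/a$ queries are wasted. $\square$

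### C.3 The Last Batch

Suppose the first $R$ batches made $n$ queries on $P$ and wasted $w$ queries. The last batch chooses $k-n-w$ of the $k-n$ remaining examples of $P$. By Lemma 4, a given example of $P$ is never queried with probability at most

$$\frac{w}{k-n}\le\frac{8t}{ka}.$$

Consider a labeling $y'$ that $\pi$ separates from $y$. If $P(y')\ne P$, then $\sigma$ also separates them, by Lemmas 1(c) and 3(c). The labelings with $P(y')=P$ have total probability $a$, and there are two kinds.

- If $y'$ differs from $y$ on an example of $P$, then $\sigma$ fails only if it omits that example. These labelings contribute at most $a\cdot8t/(ka)=8t/k$ to (2).
- If $y'$ agrees with $y$ on all examples of $P$, the runs of $\pi$ on $y$ and $y'$ cannot both equal $P$, so they leave $P$ through the same child. This child is determined by $y$ and is minor by Lemma 1(b). These labelings contribute at most $1/N=t/k$.

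This proves (2). Let $E$ be the event that $\pi$ separates $Y$ and $Y'$ but $\sigma$ does not. By (1) and (2),

$$V(\pi)-V(\sigma)\le\mathbb P[E]\le9t/k.$$

For the relative bound, let $\ell$ be a leaf of $\pi$ of largest mass $b$. The squared leaf masses sum to at most $b$, so $V(\pi)\ge1-b$. On $E$, at least one of $Y,Y'$ does not reach $\ell$. By symmetry and (2),

$$\mathbb P[E]\le2(1-b)\frac{9t}k\le\frac{18t}kV(\pi).\qquad\square$$

## D Proofs of Theorems 2 and 3

The upper bounds follow from Theorem 4 applied to an optimal $\pi$. For two flexible batches, we use the scheduled version with $J=1$.

For the lower bounds, let $m=\lfloor t\rfloor\ge128$, so that $m^{J+1}\le k$. We construct one prior on which every scheduled $(2J+1)$-batch policy and every flexible $(J+2)$-batch policy loses at least

$$\varepsilon=\frac{m}{512(J+1)^2k}\ge\frac{t}{600(J+1)^2k}.$$

Since batches may be empty, this proves both theorems.

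### D.1 The Prior

We build a binary tree with a different example at each internal node. These examples form the pool. A *comb* is a chain of internal nodes, each the $0$-child of the previous one. The $0$-child of its last node is a leaf at depth $k$, called its *end*. If a comb $C$ has $d_C$ nodes above it, it contains $k-d_C$ examples.

Each child of the root starts a comb. We call these two combs *spines* and give them level $0$. On each spine, mark the first $m$ nodes with $1$, the next $m^2$ with $2$, and so on up to $J$. The $1$-child of a node marked $j$ is an internal node called its *switch*. Each child of this switch starts a comb of level $j$. The $1$-child of every unmarked comb node is a leaf.

There are at most $4m^j$ combs of level $j$. Spines have $d_C=1$, and combs of level $j\ge1$ have $d_C\le2+m+\dots+m^j$. In all cases $d_C\le2m^j<k$, so the construction fits within depth $k$.

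Each leaf defines a labeling that takes the labels along its path and is $0$ elsewhere. Let $y_C$ be the labeling of the end of $C$. For $x\in C$, let $y_C^x$ be $y_C$ with the label of $x$ changed to $1$. This is also the labeling of a leaf. If $x$ is unmarked, that leaf is its $1$-child. If $x$ is marked, it is the end of the comb on the $0$-side of its switch.

To draw from $p_0$, choose a level uniformly from $\{0,\dots,J\}$ and a comb $C$ of that level uniformly. Output $y_C$ with probability $1/2$, and otherwise output $y_C^x$ for a uniform $x\in C$. For $C$ of level $j$, we have

$$p_0[y_C]\ge q_j,\qquad p_0[y_C^x]\ge\frac{q_j}k,\qquad\text{where }q_j=\frac1{8(J+1)m^j}.$$

Following the tree identifies the labeling within $k$ queries. So the loss of a policy is again the probability that $Y\ne Y'$ and it does not separate them.

### D.2 Policies with Small Loss Waste Few Queries

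Suppose a deterministic batch policy $\sigma$ has loss less than $\varepsilon$. Let $o_C$ be the number of queries outside $C$ that it makes on $y_C$.

**Lemma 5.** *For each $0\le j\le J$, the sum of $o_C$ over the combs of level $j$ is at most $m^{2j+1}/8$.*

*Proof.* Let $n_C$ be the number of examples of $C$ that are not queried on $y_C$. The policy makes $k$ distinct queries, so $o_C=d_C+n_C$.

Each unqueried $x\in C$ gives a pair $\{y_C,y_C^x\}$ that is not separated. These pairs are distinct, since a pair determines $x$ and hence $C$. Summing over level $j$ gives $\sum_C2q_j^2n_C/k<\varepsilon$, that is, $\sum_Cn_C<m^{2j+1}/16$. Also, $\sum_Cd_C\le8m^{2j}\le m^{2j+1}/16$. $\square$

Let $C_0$ be the spine whose end is the all-zero labeling $\mathbf 0$. Let $Q_i$ be the set of examples in the first $i$ batches of $\sigma$ on $\mathbf 0$. The first batch is the same on all labelings, and each of its examples is outside at least one spine. Lemma 5 with $j=0$ therefore gives

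$$|Q_1|\le m/8\qquad\text{and}\qquad|Q_i\setminus C_0|\le m/8\ \text{ for all }i.\tag{6}$$

### D.3 Batches Cannot Grow Quickly

**Lemma 6.** *Let $1\le j\le J$, and suppose $|Q_i|\le m^j/4$. Then there is a labeling on which the first $i+1$ batches are the same as on $\mathbf 0$, and the first $i+2$ batches contain at most $m^{j+1}/4$ examples in total. In particular, $|Q_{i+1}|\le m^{j+1}/4$.*

*Proof.* Consider the $m^j$ nodes of $C_0$ marked $j$. By the hypothesis and (6), at least $m^j/2$ of them are outside $Q_i$ and have their switch outside $Q_{i+1}$. Let $x$ be such a node, and let $C$ and $C'$ be the combs on the $0$-side and $1$-side of its switch.

The labeling $y_C$ differs from $\mathbf 0$ only at $x\notin Q_i$. Hence its first $i+1$ batches are the same as on $\mathbf 0$, and their union is $Q_{i+1}$. The labeling $y_{C'}$ differs from $y_C$ only at the switch, which is outside $Q_{i+1}$. Hence $y_C$ and $y_{C'}$ receive the same first $i+2$ batches.

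Let $W_x$ be the union of these $i+2$ batches. Since $C$ and $C'$ are disjoint, $|W_x|\le o_C+o_{C'}$. Different nodes $x$ have different combs, so Lemma 5 shows that some $x$ satisfies

$$|W_x|\le\frac{m^{2j+1}/8}{m^j/2}=\frac{m^{j+1}}4.$$

For this $x$, the labeling $y_C$ has the required properties. $\square$

### D.4 Completing the Proofs

Suppose $\sigma$ is scheduled with $2J+1$ batches. Its batch sizes are the same on all labelings. So Lemma 6 shows that $|Q_{2j-1}|\le m^j/4$ implies $|Q_{2j+1}|\le m^{j+1}/4$. Starting from (6), we obtain

$$k=|Q_{2J+1}|\le m^{J+1}/4\le k/4.$$

This contradiction proves the lower bound of Theorem 2.

Suppose instead that $\sigma$ is flexible with $J+2$ batches. By (6) and the last assertion of Lemma 6, $|Q_j|\le m^j/4$ for $j=1,\dots,J$. Lemma 6 with $i=j=J$ then gives a labeling on which all $J+2$ batches together contain at most $m^{J+1}/4\le k/4$ examples. But $\sigma$ makes $k$ queries on every labeling. This contradiction proves the lower bound of Theorem 3. $\square$
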